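# Online Fair Division beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online fair division with bandit feedback, an algorithm allocates arriving items to agents whose values it must learn, while staying envy-free in every round. The worst-case regret is known to be $\tilde\Theta(T^{2/3})$. We determine the optimal regret exponent on *every* problem instance. First, we associate a rational number $\alpha$ with each instance and give one efficient algorithm whose regret is $O(T^{\alpha}\log^{1-\alpha}T)$ if $\alpha>0$, and $O(\log^2T)$ if $\alpha=0$. For $\alpha>0$, no fair algorithm does better by more than a constant factor. Second, on almost every instance the optimal regret is $\log T$, $\sqrt{T\log T}$ or $T^{2/3}\log^{1/3}T$, according to a simple test on the optimal allocation. Third, infinitely many other exponents occur: those above $1/2$ are exactly $2/3,4/7,8/15,\ldots$. The analysis builds on the Lagrangian gap, which Sankararaman and Slivkins introduced for bandits with knapsacks.

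## 1 Introduction

We study how much welfare is lost by a learner that must treat people fairly while it learns. Think of a food bank which distributes donations among pantries. It finds out how useful a type of food is to a pantry only by sending it there. It wants to maximize total value, but no pantry should prefer the treatment that another one receives.

We use the model of Procaccia, Schiffer and Zhang [13]. There are $n$ agents and $m$ item types, with unknown mean values. In each round the algorithm commits to a randomized allocation, an item arrives, and only its recipient reports a noisy value. With high probability, all $T$ allocations must be envy-free in expectation. Regret is measured against the best envy-free allocation.

Fairness makes learning harder in two ways. A constraint that binds at the optimum must be satisfied with a margin, and margins cost welfare. Moreover, the necessary margin depends on an agent's values for *other agents'* items, which an optimal allocation may never reveal. The resulting worst-case regret is $\tilde\Theta(T^{2/3})$ [13, 15]. This leaves open which instances are that hard, and what is achievable on the others. We answer both questions.

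**1.** We characterize the instance-dependent regret. Each instance has an exponent $\alpha$, defined by a finite system of inequalities. A single algorithm attains it. The lower bound holds on that very instance, even for an algorithm tailored to it, provided the algorithm is also fair on nearby instances. For $\alpha>0$, even the logarithmic factors match. The result covers every linear fairness notion that is satisfied identically by equal division.

**2.** Almost every instance has a unique optimal envy-free allocation, and then there are three cases. Look at the agents who are indifferent between their own bundle and someone else's. If the two bundles always coincide, the regret is logarithmic. If some indifferent agent receives none of an item type in the other bundle, the exponent is $2/3$. Otherwise it is $1/2$. These exponents are attainable together with the optimal worst-case guarantee.

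**3.** With several optimal allocations, one of them can gather the data that certifies another. This produces an infinite hierarchy. The exponents above $1/2$ are exactly $2^d/(2^{d+1}-1)$ for $d\ge1$. There is also a four-agent instance with exponent $2/5$.

**Related work.** Procaccia et al. [13] obtain $\tilde O(T^{2/3})$ regret for envy-freeness and proportionality. Schiffer and Zhang [15] obtain $\tilde O(\sqrt T)$ for proportionality with normalized values, and show that normalization does not improve the worst case for envy-freeness. To our knowledge, $\tilde O(T^{2/3})$ is the best prior bound under envy-freeness even for a fixed instance. Yamada et al. [17] optimize Nash welfare without per-round constraints. Allocations in which each envy constraint is either strict or between identical bundles appear in [4, 13], and they are important here too.

Our starting point is the work of Sankararaman and Slivkins [14] on bandits with knapsacks. They measure suboptimality by a Lagrangian gap, and show via LP sensitivity that an arm stops mattering once its confidence radius is small relative to that gap. They use the shape of the optimal solution to separate $\log T$ from $\sqrt T$ regret. Li, Sun and Ye [10] treat arms and constraints symmetrically, as we do.

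Per-round constraints are also studied in safe linear bandits [2, 11], where mixing with a strictly safe action is a standard device. Gangrade et al. [7] derive gap-dependent bounds when violations are allowed. Our three generic rates resemble the minimax classification of partial monitoring [3]. The exponents $2^d/(2^{d+1}-1)$ are familiar from batched bandits [12], but here they arise with no limit on adaptivity.

**Map of the paper.** Section 3 defines the exponent and proves the upper bound. Section 4 proves the lower bound. Section 5 computes the exponents for envy-freeness, and Section 6 adds the worst-case guarantee. Three proofs are in the appendices.

## 2 Preliminaries

There are $n\ge2$ agents, $m$ item types and a known horizon $T$. An *instance* is a matrix $\mu\in(0,1)^{n\times m}$ of mean values. An *allocation* is a nonnegative $n\times m$ matrix $X$ with unit column sums. Its row $X_i$ is agent $i$'s bundle. The allocation with all entries $1/n$ is denoted $U$.

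In round $t$ the algorithm chooses an allocation $X^t$. A uniformly random type $k$ arrives and goes to agent $i$ with probability $X^t_{ik}$. The algorithm observes the *arm* $p=(i,k)$ and the value $\mu_p$ plus independent standard Gaussian noise. (The upper bounds only need $1$-sub-Gaussian noise.)

A *fairness notion* is a finite set of constraints $c$, each given by a known linear map $D_c$ on $\mathbb R^{n\times m}$ with $D_c(U)=0$. We scale these maps so that $\|D_c(X)\|_1\le m$ for all allocations. An allocation is *fair* if $\langle\mu,D_c(X)\rangle\ge0$ for all $c$.

*Envy-freeness* has a constraint $i{\to}j$ for each $i\ne j$. Row $i$ of $D_{i\to j}(X)$ is $X_i-X_j$, and the other rows are zero. *Proportionality* has one constraint per agent and uses $X_i-\frac1n\sum_jX_j$ instead.

An algorithm is *fair* if, on every instance, all its allocations are fair with probability at least $1-1/T$. Let $\mathrm{OPT}$ be the maximum of $\langle\mu,X\rangle$ over fair allocations, and let $F$ be the set of maximizers. The regret is $R=\sum_t(\mathrm{OPT}-\langle\mu,X^t\rangle)$.

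**Notation.** A *coordinate* $q$ is an arm or a constraint. We write $X[p]=X_p$ for an arm, and $X[c]=\langle\mu,D_c(X)\rangle$ for the slack of a constraint. A *plan* is a matrix $Y=sX$, where $X$ is an allocation and $s=|Y|\ge0$ is its length. Its regret is $\mathrm{Reg}(Y)=|Y|\,\mathrm{OPT}-\langle\mu,Y\rangle$.

The positive constants $C,\gamma$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the instance and the fairness notion, but not on $T$. Regret bounds are for all sufficiently large $T$.

**Lagrangian gaps.** Fix an optimal dual solution of the linear program defining $\mathrm{OPT}$. Let $G_p\ge0$ be the reduced cost of arm $p$, which is the analogue of the Lagrangian gap in [14]. Let $G_c\ge0$ be the multiplier of constraint $c$. By duality, every plan, fair or not, satisfies
$$\mathrm{Reg}(Y)=\sum_qG_q\,Y[q].\tag{1}$$
By strict complementarity [8], we can choose the dual solution so that $G_q>0$ exactly for the coordinates that vanish on all of $F$. We call these coordinates *costly*.

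**Stable allocations.** A fair allocation $X$ is *stable* if each constraint has $X[c]>0$ or $D_c(X)=0$. Stable allocations include $U$ and are closed under convex combinations. Hence there is a stable $S$ that is positive on every coordinate on which some stable allocation is positive. In particular, $S$ is positive on all arms.

Let $\mathcal C_0=\{c:S[c]=0\}$. Every stable allocation lies in the polytope
$$P^\circ=\{X\text{ fair}: D_c(X)=0\text{ for all }c\in\mathcal C_0\}.$$
Put $F^\circ=F\cap P^\circ$.

**Confidence radii.** The *mass* $M_p$ of an arm is the sum of $X^t_p$ over the rounds played so far. Let $\hat\mu_p$ be the arm's sample average, and set
$$L=8m\ln(6nmT^2),\qquad r_p=\sqrt{L/M_p}.$$
The *clean event* is that $|\hat\mu_p-\mu_p|\le r_p$ whenever $M_p\ge L$. It has probability at least $1-1/(2T)$; see Appendix A.

Let $\hat Y[q]$ be $Y[q]$ computed with $\hat\mu$ in place of $\mu$, and let $e_c(Y)=\sum_pr_p|D_c(Y)_p|$. A plan is *certified* if $\hat Y[c]\ge2e_c(Y)$ for all $c$. Certified plans form a cone with a polynomial-size LP description.

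Under the clean event, $|\hat Y[c]-Y[c]|\le e_c(Y)$. So a plan with $Y[c]\ge3e_c(Y)$ for all $c$ is certified, and every certified plan satisfies
$$Y[c]\ge e_c(Y),\qquad \tfrac12\hat Y[c]\le Y[c]\le\tfrac32\hat Y[c].\tag{2}$$

## 3 Instance-dependent regret bounds

We first explain the exponent informally, ignoring constants and logarithms. Suppose we can afford regret $\theta$, and the algorithm accumulates a total of $\theta^{y_q}$ on each coordinate $q$. By (1), a costly coordinate cannot have $y_q>1$. Arm $p$ is known to accuracy $\theta^{-y_p/2}$. Each use of an allocation with $D_c(X)_p\neq0$ therefore needs that much slack in constraint $c$. Since the total slack is $\theta^{y_c}$, the allocation can be used about $\theta^{y_c+y_p/2}$ times.

**Definition 3.1.** For a vector $y\ge\mathbf 1$ indexed by coordinates, the *height* of an allocation is
$$h_y(X)=\min\{\,y_c+y_p/2\;:\;D_c(X)_p\ne0\,\},$$
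with $\min\emptyset=\infty$. The vector $y$ is *admissible* if each $q$ with $y_q>1$ has a *witness*: some $X\in F^\circ$ with $X[q]>0$ and $h_y(X)\ge y_q$. Let $\beta\in[1,\infty]$ be the supremum of $\max_qy_q$ over admissible vectors. The *exponent* of the instance is $\alpha=1/\beta$.

**Algorithm CheapestDoubling.** Play $U$ for $\lceil nL\rceil$ rounds, and then proceed in phases. At the start of a phase, let $t$ be the number of elapsed rounds, $M_{\min}=\min_pM_p$ and $r=\max_pr_p$.

If $M_{\min}<L\ln(t/L)$, the phase is *uniform*: play $U$ for $\lceil nM_{\min}\rceil$ rounds. Otherwise the phase is *greedy*, and has three steps.

1. Let $P^+$ be the set of allocations with $\hat X[c]\ge-mr$ for all $c$. Let $F^+$ consist of those $X\in P^+$ for which $\langle\hat\mu,X\rangle$ is within $\sqrt r$ of its maximum over $P^+$. *Flag* coordinate $q$ if $\max_{X\in F^+}\hat X[q]\le r^{1/4}$.
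2. Define the *price* of a plan as the sum of $\hat Y[q]$ over flagged coordinates. Find a certified plan $Y$ of least price such that $Y_p\ge M_p$ for some arm $p$.
3. Play $Y/|Y|$ until the mass of some arm has doubled.

Step 2 takes one LP per arm. These LPs are feasible because multiples of $U$ are certified, and their objectives are nonnegative. There are $O(nm\log T)$ phases, each solving polynomially many LPs. The algorithm never computes $\alpha$.

**Theorem 3.2.** CheapestDoubling is fair. On every instance, both under the clean event and in expectation, its regret is

(i) $O(\log^2T)$ if $\alpha=0$;

(ii) $O(T^{\alpha}\log^{1-\alpha}T)$ if $\alpha>0$.

Fairness follows from (2). The complement of the clean event adds at most $m$ to the expected regret, so we assume the clean event for the rest of this section.

### 3.1 Basic analysis: proof of Theorem 3.2(i)

Whether $X$ is a witness depends only on which of the numbers $X[q]$ and $D_c(X)_p$ vanish. There are finitely many such patterns, so we may draw all witnesses from a fixed finite subset of $F^\circ$.

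**Claim 3.3.** Admissible vectors have the following properties.

(a) If $y$ is admissible, so is every point of the segment from $\mathbf 1$ to $y$.

(b) The value of $\beta$ is unchanged if the maximum over coordinates is taken over arms only.

(c) If $\beta<\infty$, there is a coordinatewise greatest admissible vector $y^*$, and it is rational.

(d) If $F^\circ\ne\emptyset$ then $\alpha\le2/3$. Otherwise $\alpha=1$.

*Proof.* The vector $\mathbf 1$ satisfies all inequalities $y_q\le y_c+y_p/2$. So the witnesses for $y$ work along the segment, which gives (a).

Heights are monotone in $y$. Consequently, if $X\in F^\circ$ and $X[q]>0$, raising $y_q$ to any value up to $h_y(X)$ preserves admissibility. Every allocation is positive on some arm, which gives (b). Every height is at least $3/2$, which gives (d).

Monotonicity also shows that admissible vectors are closed under coordinatewise maximum. They form a finite union of closed rational polyhedra, one for each choice of witnesses. If this union is bounded, maximizing each coordinate separately gives (c). ∎

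**Claim 3.4.** Uniform phases take $O(L\log T)$ rounds in total. For any constant $\kappa$, the phases that start with $M_{\min}<\kappa L$ take $O(L)$ rounds in total.

*Proof.* Each uniform phase at least doubles $M_{\min}$, so both bounds are geometric sums for these phases. A greedy phase with $M_{\min}<\kappa L$ starts at a time $t\le Le^\kappa$. It ends by time $2t$, because the total mass has doubled by then. ∎

Next comes the sensitivity argument. The use of a slowly shrinking threshold to identify active constraints is borrowed from optimization [6].

**Lemma 3.5 (LP sensitivity).** If $r$ is below an instance-dependent constant, the flagged coordinates are exactly the costly ones. In that case, price and regret agree up to constant factors on certified plans.

*Proof.* For any allocation, the estimates of welfare and of each slack have error at most $mr$. So $P^+$ contains all fair allocations, and each $X\in P^+$ has $X[c]\ge-2mr$. By (1), the maximum of $\langle\hat\mu,X\rangle$ over $P^+$ lies in $[\mathrm{OPT}-mr,\ \mathrm{OPT}+Cr]$. Hence $F\subseteq F^+$ for small $r$.

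If $q$ is not costly, some $X\in F$ has $\hat X[q]\ge\gamma-mr>r^{1/4}$, so $q$ is not flagged.

Conversely, each $X\in F^+$ has $\sum_qG_qX[q]\le\sqrt r+2mr$, and each summand is at least $-Cr$. If $G_q>0$, this gives $\hat X[q]\le C\sqrt r\le r^{1/4}$, so $q$ is flagged.

The last statement follows from (1) and (2). ∎

The main step turns an admissible vector into a cheap plan.

**Lemma 3.6.** There are constants $\kappa,C\ge1$, depending only on the instance, with the following property. Suppose that at the start of a greedy phase, some admissible $y$ and some $\theta\ge1$ satisfy
$$M_p\ge\kappa L\,\theta^{y_p}\quad\text{for all arms }p,\text{ with equality for at least one.}\tag{3}$$
Then the phase has regret at most $CL\theta$.

*Proof.* Let $X^{(q)}$ be the witnesses, and consider the plan
$$Y=\theta S+\sum_{q:\,y_q>1}\theta^{y_q}X^{(q)}.$$
The witnesses are optimal, so $\mathrm{Reg}(Y)\le m\theta$. All terms are fair, so $Y[q]\ge\gamma\theta^{y_q}$ for every coordinate $q\notin\mathcal C_0$. Here we use $S$ if $y_q=1$, and $X^{(q)}$ otherwise.

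We check that $Y$ is certified. For $c\in\mathcal C_0$ we have $D_c(Y)=0$. Now fix $c\notin\mathcal C_0$ and an arm $p$. A witness with $D_c(X^{(q)})_p\ne0$ has $y_q\le y_c+y_p/2$, so
$$|D_c(Y)_p|\le C\theta^{y_c+y_p/2}.$$
By (3), $r_p\le\kappa^{-1/2}\theta^{-y_p/2}$. For large enough $\kappa$, it follows that
$$e_c(Y)\le C\kappa^{-1/2}\theta^{y_c}\le Y[c]/3.$$

Thus $Y$ is certified. By the equality in (3), the plan $(\kappa L/\gamma)Y$ is a candidate in Step 2, and its regret is $O(L\theta)$.

Enlarge $\kappa$ so that Lemma 3.5 applies. Then the cheapest candidate $Y'$ also has regret $O(L\theta)$. The phase plays $Y'/|Y'|$ for at most $\lceil|Y'|\rceil\le2|Y'|$ rounds. ∎

To prove part (i), let $\beta=\infty$ and take an admissible vector with $2^{y_p}>T$ for some arm $p$. Consider a greedy phase with $M_{\min}\ge2\kappa L$. As we move from $\mathbf 1$ to this vector, the quantity $\min_pM_p/(\kappa L2^{y_p})$ changes continuously from at least $1$ to less than $1$.

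By Claim 3.3(a), condition (3) therefore holds with $\theta=2$ for some admissible vector, and the phase has regret $O(L)$. There are $O(\log T)$ such phases, and Claim 3.4 covers the rest. ∎

### 3.2 Tighter computation: proof of Theorem 3.2(ii)

We need a converse which turns a trajectory into an admissible vector. It also drives the lower bound.

Call a sequence of allocations $(X^t)$ with final masses $M_p$ *$K$-self-certifying* if
$$|D_c(X^t)_p|\le K\,X^t[c]\,\sqrt{1+M_p/L}\qquad\text{for all }t,c,p.\tag{4}$$
By (2), the trajectory of CheapestDoubling satisfies this with $K=1$.

**Lemma 3.7.** Let $\beta<\infty$. A $K$-self-certifying sequence with regret $R$ satisfies
$$M_p\le CL\,(1+R/L)^{y_p^*}\qquad\text{for all arms }p,$$
where $C$ depends only on $K$ and the instance.

*Proof.* By (4), each $X^t$ is stable, so it lies in $P^\circ$. Cut $P^\circ$ into finitely many closed polytopes along the hyperplanes $D_c(X)_p=0$. Each function $|D_c(X)_p|$ is linear on each piece.

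Write each $X^t$ as a convex combination of the vertices of a piece containing it. Let $W_v$ be the total weight that vertex $v$ receives over all rounds, divided by $L$. Put $\rho=1+R/L$ and
$$A_q=\max\big(\{\rho\}\cup\{W_v:\ v\in F^\circ,\ v[q]>0\}\big).$$

A vertex outside $F^\circ$ has regret at least $\gamma$, so its weight is at most $C\rho$. Therefore
$$\sum_tX^t[q]\le CLA_q\qquad\text{for every coordinate }q.\tag{5}$$
Sum (4) over $t$. By linearity on each piece, the left side becomes $L\sum_vW_v|D_c(v)_p|$. Bounding the right side with (5) gives a constant $B\ge2$ such that
$$W_v\le B\,A_c\sqrt{A_p}\qquad\text{whenever }D_c(v)_p\ne0.$$
Multiplying by $B^2$ absorbs the constant:
$$B^2W_v\le(B^2A_c)\sqrt{B^2A_p}.\tag{6}$$

Define $y_q=\ln(B^2A_q)/\ln(B^2\rho)\ge1$. If $y_q>1$, then $A_q=W_v$ for some $v\in F^\circ$ with $v[q]>0$. Taking logarithms in (6) gives $y_q\le h_y(v)$.

So $y$ is admissible, and hence $y\le y^*$. This means $A_p\le C\rho^{y_p^*}$, and (5) completes the proof. ∎

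To prove part (ii), put $\bar\theta=(T/L)^\alpha$ and $\rho=1+R/L$. Consider a greedy phase with $M_{\min}\ge\kappa L$. Condition (3) holds for $y^*$ and
$$\theta=\min_p\big(M_p/(\kappa L)\big)^{1/y_p^*}.$$
Some arm has $y_p^*=\beta$, so $\theta\le\bar\theta$. In particular, a phase cut short by the horizon has regret $O(L\bar\theta)$.

Charge each completed phase of this kind to an arm $p$ whose mass it doubled. Let $\xi=(M_p/L)^{1/y^*_p}$ at the start of the phase. By Lemma 3.6, the phase has regret at most
$$CL\min(\bar\theta,\xi)\le CL\sqrt{\bar\theta\xi}.$$
From one phase charged to $p$ to the next, $\xi$ grows by a factor of at least $2^\alpha$. By Lemma 3.7, it never exceeds $C\rho$. Summing these geometric series and using Claim 3.4, we get
$$\rho\le C\Big(\log T+\bar\theta+\sqrt{\bar\theta\rho}\Big).$$
Since $\log T=O(\bar\theta)$, it follows that $\rho=O(\bar\theta)$. That is, $R=O(T^\alpha L^{1-\alpha})$. ∎

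## 4 Lower bounds

We show that fairness alone forces every algorithm to be self-certifying. The proof is a change of measure in the tradition of [9], but it makes no assumption about the algorithm's regret on other instances.

**Theorem 4.1.** Fix an instance and any fair algorithm.

(i) If $\alpha>0$, then $\mathbb E[R]=\Omega(T^\alpha\log^{1-\alpha}T)$.

(ii) For envy-freeness, $\mathbb E[R]=\Omega(\log T)$ unless $U$ is optimal.

The constants do not depend on the algorithm.

*Proof.* (i) Let $N_p$ be the final number of observations of arm $p$. Fix $\delta_0>0$ smaller than all the numbers $\mu_p$ and $1-\mu_p$. Consider the grid of values $\delta=\delta_02^{-l}$, for $0\le l\le\lceil\log_2T\rceil$.

Fix an arm $p$, a grid value $\delta$ and a sign. Let $\mu'$ be $\mu$ with entry $p$ shifted by $\pm\delta$. Define the event
$$\mathcal E=\{\text{some }X^t\text{ is unfair for }\mu'\}\cap\{N_p\delta^2\le\tfrac12\ln T\}.$$
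Fairness gives $\Pr_{\mu'}[\mathcal E]\le1/T$.

Let $\Lambda$ be the likelihood ratio of the transcript under $\mu$ against $\mu'$. Each observation of $p$ multiplies $\Lambda^2$ by a factor whose conditional mean under $\mu'$ is $e^{\delta^2}$. Hence $\mathbb E_{\mu'}[\Lambda^2e^{-N_p\delta^2}]=1$. By Cauchy–Schwarz,
$$\Pr\nolimits_\mu[\mathcal E]\le\sqrt{\mathbb E_{\mu'}[\Lambda^2\mathbf 1_{\mathcal E}]\cdot\Pr\nolimits_{\mu'}[\mathcal E]}\le T^{-1/4}.\tag{7}$$

There are $O(\log T)$ such events. Also, $N_p\le2M_p+\ln T$ with probability at least $1-1/T$ (Appendix A). So with probability $1-o(1)$, none of the events occurs and this inequality holds for all arms. Assume this from now on.

For each arm $p$, take the largest grid value $\delta_p$ with $N_p\delta_p^2\le\frac12\ln T$. It exists because $N_p\le T$, and it satisfies $1/\delta_p\le C\sqrt{1+M_p/L}$. Every $X^t$ is fair for both shifts of $\mu_p$ by $\delta_p$, which says exactly that
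$$X^t[c]\ge\delta_p\,|D_c(X^t)_p|\qquad\text{for all }c.$$

Thus the trajectory is $C$-self-certifying. Some arm has mass at least $T/n$, so Lemma 3.7 gives $T\le CL(1+R/L)^\beta$. This is the claimed bound, with probability $1-o(1)$.

Finally, $R\ge-mT$ always, and $R\ge0$ with probability at least $1-1/T$. So the bound also holds in expectation.

(ii) Take $m$ linearly independent vectors in $(0,1)^m$. For each one, form the instance in which all agents have that valuation. An allocation that is envy-free in all $m$ instances has identical rows, so it equals $U$.

Means in two instances differ by at most $1$. So the calculation in (7) applies to the first $\lfloor\frac12\ln T\rfloor$ rounds, with any of these instances as $\mu'$. With probability at least $1-mT^{-1/4}$, the algorithm plays $U$ in all those rounds. We pass to the expectation as before. ∎

Part (i) uses only instances in an arbitrarily small neighborhood of $\mu$. It therefore remains true if the means are known to lie in a box with $\mu$ in its interior.

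## 5 Regret rates under envy-freeness

From here on the fairness notion is envy-freeness, so that
$$h_y(X)=\min\{\,y_{i\to j}+y_{ik}/2\;:\;X_{ik}\ne X_{jk}\,\}.$$
Call two agents *twins* if their valuation vectors are proportional.

**Claim 5.1.** The set $\mathcal C_0$ contains only constraints between twins, and $F^\circ\ne\emptyset$. In particular, $\alpha\le2/3$.

*Proof.* Let $\nu_i=\mu_i/\|\mu_i\|_2$, and let $\bar\nu$ be the average of these vectors. For small $\eta>0$, the bundles $U_i+\eta(\nu_i-\bar\nu)$ form an allocation. Twins receive identical bundles, and every other constraint has slack $\eta\|\mu_i\|_2(1-\nu_i\cdot\nu_j)>0$. So this allocation is stable, which gives the first statement.

In an envy-free allocation, twins are indifferent between each other's bundles. Averaging the bundles within each class of twins thus preserves all utilities, and it creates no envy. Applied to an optimal allocation, it produces a member of $F^\circ$. ∎

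### 5.1 Three rates for almost all instances

Call $i{\to}j$ an *indifference* of $X$ if $X[i{\to}j]=0$.

**Theorem 5.2.** For Lebesgue-almost every instance, the optimal allocation $X^*$ is unique. Whenever it is unique:

(a) $\alpha=0$ if every indifference $i{\to}j$ has $X_i^*=X_j^*$;

(b) $\alpha=2/3$ if some indifference $i{\to}j$ and some type $k$ have $X^*_{ik}=0<X^*_{jk}$;

(c) $\alpha=1/2$ in all other cases.

Each case holds on a nonempty open set of instances, already for $n=m=2$.

*Proof.* Uniqueness is proved in Appendix B. Given uniqueness, Claim 5.1 shows that $F^\circ=\{X^*\}$.

By monotonicity of heights, it suffices to consider vectors $y$ that equal some $b>1$ on the positive coordinates of $X^*$, and $1$ elsewhere. Such a vector is admissible if and only if $b\le y_{i\to j}+y_{ik}/2$ whenever $X^*_{ik}\ne X^*_{jk}$. This is automatic if $i{\to}j$ has positive slack. For an indifference, it reads $b\le2$ if $X^*_{ik}>0$, and $b\le3/2$ if $X^*_{ik}=0$. The three cases follow.

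With two agents, envy-freeness means that each receives at least half of her total value. The following instances realize the three cases.

| Case | $\mu_1$ | $\mu_2$ | $X_2^*$ | Indifferences |
|---|---|---|---|---|
| (a) | $(0.8,0.2)$ | $(0.2,0.8)$ | $(0,1)$ | none |
| (b) | $(0.9,0.6)$ | $(0.2,0.3)$ | $(0,5/6)$ | $2{\to}1$ |
| (c) | $(0.9,0.3)$ | $(0.3,0.2)$ | $(1/6,1)$ | $2{\to}1$ |

In (a), each type goes to the agent who values it more. In (b) and (c), agent 2 receives items in increasing order of $\mu_{1k}/\mu_{2k}$ until she has half of her total value. Both descriptions are unaffected by small perturbations. ∎

### 5.2 Infinitely many rates when there are ties

**Theorem 5.3.** As $n$, $m$ and $\mu$ vary, the exponents above $1/2$ are exactly $2^d/(2^{d+1}-1)$ for $d=1,2,\ldots$. The exponent $2/5$ also occurs.

*Proof.* Suppose $\beta<2$. By maximality of $y^*$, each entry $y^*_q>1$ equals the height of its witness. So $y_q^*=y^*_c+y^*_p/2$ for some constraint $c$ and arm $p$, and in particular $y_q^*\ge3/2$. If $y_c^*>1$, then likewise $y_c^*\ge3/2$, and $y^*_q\ge2$, which is impossible. Hence $y_c^*=1$ and
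$$2-y^*_q=(2-y_p^*)/2,\qquad y_p^*<y_q^*.$$
By induction on the sorted entries, each entry has the form $2-2^{-l}$ for an integer $l\ge0$. Since $\beta\ge3/2$, no other exponents above $1/2$ are possible. Theorem 5.2 realizes $d=1$, and Appendix C realizes every $d\ge2$.

For the exponent $2/5$, take four agents with the following values, all divided by $20$:
$$\mu_1=(6,2,1),\quad\mu_2=(18,2,1),\quad\mu_3=(1,4,1),\quad\mu_4=(1,3,3).$$
There are no twins. The Lagrangian $\langle\mu,X\rangle+X[1{\to}2]$ is maximized exactly when type 1 goes to agents $\{1,2\}$, type 2 to $\{1,3\}$, and type 3 to agent 4. Adding the condition $X[1{\to}2]=0$ leaves the allocations $X(\tau)$ with bundles
$$(\tfrac12-\tfrac\tau6,\ \tau,\ 0),\quad(\tfrac12+\tfrac\tau6,\ 0,\ 0),\quad(0,\ 1-\tau,\ 0),\quad(0,0,1).$$

The allocation $X(0)$ is envy-free, with indifferences $1{\to}2$, $2{\to}1$ and $4{\to}3$. So $F^\circ=F$ consists of the envy-free allocations $X(\tau)$. For small $\tau>0$, the allocation is envy-free and its only indifference is $1{\to}2$.

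Any admissible $y$ has $y_{1\to2}=y_{42}=1$. Thus $h_y(X(\tau))\le1+y_{12}/2$ for $\tau>0$. Only these allocations can witness arm $(1,2)$ or constraint $4{\to}3$. It follows that $y_{12}\le2$, that these heights are at most $2$, and that $y_{4\to3}\le2$. Finally,
$$h_y(X(0))\le y_{4\to3}+y_{42}/2\le5/2.$$

Conversely, assign $5/2$ to the positive coordinates of $X(0)$, assign $2$ to $(1,2)$, $2{\to}1$ and $4{\to}3$, and assign $1$ to the rest. This vector is admissible, with witnesses $X(0)$ and $X(\tau)$ for a small $\tau>0$. So $\beta=5/2$. ∎

## 6 Logarithmic regret and the worst case

We add two rules to the algorithm. The first removes a logarithm in case (a) of Theorem 5.2. The second provides a guarantee that is uniform over instances.

**The commit rule.** At the start of each phase, compute an optimal envy-free allocation $X'$ for $\hat\mu$. Consider the following conditions on an allocation $X$, where $\Delta=nmr\|X-X'\|_\infty$:
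$$\langle\hat\mu,X-X'\rangle\ge-\Delta,\qquad\hat X[i{\to}j]\ge-\Delta\ \text{ whenever }X'_i=X_j'.\tag{8}$$
If $X'$ is certified and is the only solution of (8), play it in all remaining rounds. The test takes $2nm$ LPs, one for each entry and sign at which the norm may be attained.

**Theorem 6.1.** With the commit rule, Theorem 3.2 continues to hold, and the regret is $O(\log T)$ in case (a) of Theorem 5.2.

*Proof.* Assume the clean event. If $X'$ is certified, it is fair, and every optimal allocation satisfies (8). So the algorithm can only commit to an optimal allocation.

In case (a), there is $\gamma>0$ such that every allocation $X$ satisfies one of two conditions: either $\langle\mu,X-X^*\rangle\le-\gamma\|X-X^*\|_\infty$, or $X[c]\le-\gamma\|X-X^*\|_\infty$ for an indifference $c$ of $X^*$. Indeed, otherwise compactness would give a nonzero direction in the tangent cone of the allocation polytope at $X^*$ that decreases neither welfare nor any of these slacks. A short step in that direction would give a second optimum.

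When $r$ is small, $X^*$ is certified because it is stable. If also $2nmr<\gamma$, then $X^*$ is the only solution of (8) with $X'=X^*$. In particular, it is the unique optimum for $\hat\mu$, and the algorithm commits. By Claim 3.4, this happens within $O(L)$ rounds. ∎

**The fallback rule.** Let $\mathcal A$ be any algorithm. In each round after the initialization and before committing, compute the value $V_t^+$ of the following optimistic LP over allocations, in the style of [1]:
$$\max\ \sum_p(\hat\mu_p+r_p)X_p\quad\text{s.t.}\quad\hat X[i{\to}j]+\sum_kr_{ik}(X_{ik}+X_{jk})\ge0\ \ \forall i\neq j.$$
Keep a running total of $V_t^+-\sum_p(\hat\mu_p-r_p)X^t_p$. If the next round would take the total above $T^{2/3}$, hand all remaining rounds to a fresh copy of $\mathcal A$ with horizon $2T$.

**Theorem 6.2.** Suppose $\mathcal A$ is fair on a class of instances, with expected regret at most $W\geq 0$ at horizon $2T$. With both rules, our algorithm is fair on this class, and its expected regret on the class is at most
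$$T^{2/3}+W+m(\lceil nL\rceil+2).$$
Moreover, its expected regret is $O(\log T)$ in case (a) of Theorem 5.2 and $O(\sqrt{T\log T})$ in case (c).

The algorithm of [13] is fair and has $W=\tilde O(T^{2/3})$ when the means lie in a known interval bounded away from zero. With this choice, we keep the optimal worst-case exponent and attain the optimal exponent on almost every instance.

*Proof.* The clean event fails with probability at most $1/(2T)$, and so does the fairness of $\mathcal A$. This gives fairness.

Under the clean event $V_t^+\ge\mathrm{OPT}$, so the running total bounds the regret of the rounds it covers. When $\mathcal A$ is fair, the regret of any prefix of its run is at most that of the whole run. The two failure events add at most $2m$ in expectation. This gives the uniform bound.

It remains to show that, in cases (a) and (c), the fallback is not triggered under the clean event. Let $X$ be feasible for the optimistic LP. Then $X[i{\to}j]\ge-2\sum_kr_{ik}(X_{ik}+X_{jk})$. By (1), its objective value is at most
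$$\mathrm{OPT}-\sum_pG_pX_p+2\sum_pr_pX_p+2\sum_{i\ne j}G_{i\to j}\sum_kr_{ik}(X_{ik}+X_{jk}).$$

Suppose $X^*_{ik}=0$, so that $G_{ik}>0$. If $G_{i\to j}>0$, then $i{\to}j$ is an indifference. As we are not in case (b), $X^*_{jk}=0$ and hence $G_{jk}>0$. Thus $r_{ik}$ multiplies only costly arms.

As in [14], the Lagrangian gaps absorb these terms once the radii are below a constant. This takes $O(L)$ rounds, each of which adds $O(1)$ to the running total. Afterwards,
$$V_t^+\le\mathrm{OPT}+C\sum_pr_pX_p^*.$$

Since the optimum is unique, every fair $X$ has $\|X-X^*\|_1\le C\,\mathrm{Reg}(X)$. So round $t$ adds at most $C\big(\mathrm{Reg}(X^t)+\sum_pr_pX_p^t\big)$. The first terms sum to $O(\sqrt{LT})$ by Theorem 3.2. The second terms also sum to $O(\sqrt{LT})$, by comparison with $\int_0^T\sqrt{L/M}\,dM$. For large $T$, the total stays below $T^{2/3}$. ∎

## 7 Discussion: significance and novelty

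The worst-case rate $T^{2/3}$ turns out to be unavoidable on an open set of instances, and polynomially too pessimistic on other open sets. Theorem 5.2 tells these apart by inspecting the optimal allocation.

The Lagrangian gap explains the three generic rates: it says which observations and which safety margins cost welfare. With ties, a coordinate can have zero gap and still be hard to accumulate, because the allocations that supply it cannot yet be certified. The new ingredient is the system of admissible vectors, which records these dependencies. Lemmas 3.6 and 3.7 convert between this system and actual play with only constant-factor losses.

Some questions remain. The constants in our instance-dependent bounds are not uniform and may be large. When $\alpha=0$ and the optimum is not unique, our bounds for envy-freeness leave a factor of $\log T$. We do not list all exponents in $(0,1/2)$. Finally, on instances with ties, we do not claim that the optimal exponent is compatible with the optimal worst-case guarantee.

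## Appendix A. Concentration bounds

In round $t$, arm $p$ is observed with conditional probability $X^t_p/m$. Let $N_p$ be its running number of observations. Then both
$$\exp\big((1-1/e)M_p/m-N_p\big)\qquad\text{and}\qquad\exp\big(N_p-(e-1)M_p/m\big)$$
are nonnegative supermartingales starting at $1$. The second one gives $N_p\le2M_p+\ln T$ with probability at least $1-1/T$.

Let $\ell=\ln(6nmT^2)$. By Ville's inequality applied to the first one, $N_p\ge M_p/(2m)-\ell$ at all times, except with probability $e^{-\ell}$. This yields $N_p\ge M_p/(4m)$ whenever $M_p\ge L=8m\ell$.

For each $N\le T$, the average of the first $N$ samples of $p$ has error at most $\sqrt{2\ell/N}$, except with probability $2e^{-\ell}$. Together these statements imply the clean event. The total failure probability is at most $nm(2T+1)e^{-\ell}\le1/(2T)$.

## Appendix B. Uniqueness: completing the proof of Theorem 5.2

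We use two standard facts [5, 16]. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function is differentiable almost everywhere.

Define the Lagrangian
$$\mathcal L(X,\lambda;\mu)=\langle\mu,X\rangle+\sum_{i\ne j}\lambda_{ij}\,\mu_i\cdot(X_i-X_j).$$
Select optimal multipliers $\lambda(\mu)\ge0$ semialgebraically. Then $\mathrm{OPT}(\mu)$ is the maximum of $\mathcal L(X,\lambda(\mu);\mu)$ over all allocations. Fix an instance $\mu$ at which both $\mathrm{OPT}$ and $\lambda$ are differentiable, and let $X$ be optimal for it.

The function $\mu'\mapsto\mathrm{OPT}(\mu')-\mathcal L(X,\lambda(\mu');\mu')$ is nonnegative and vanishes at $\mu$. So its gradient at $\mu$ is zero.

The terms $X[i{\to}j]\,\nabla\lambda_{ij}$ in this gradient vanish. Indeed, positive slack forces $\lambda_{ij}(\mu)=0$, and then $\mu$ minimizes the nonnegative function $\lambda_{ij}$. We are left with
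$$\nabla_{\mu_i}\mathrm{OPT}(\mu)=X_i+\sum_{j\ne i}\lambda_{ij}(X_i-X_j)\qquad\text{for all }i.$$
This linear system in the bundles is strictly diagonally dominant, so it determines $X$. ∎

## Appendix C. The hierarchy: completing the proof of Theorem 5.3

Fix $d\ge2$ and write $b_l=2-2^{-l}$, so that $b_0=1$ and $b_l=1+b_{l-1}/2$. We construct an instance with $\beta=b_d$. The idea is that agent 1 is always indifferent toward agent 2, and can sample a good only if one of them holds the preceding good.

**The instance.** There are agents $1,2,3$, and *watchers* $w_l,w_l'$ for $2\le l\le d$. The item types are *goods* $g_1,\ldots,g_d$, *tokens* $f_2,\ldots,f_d$, two *markers* $a,a'$, and one *private item* per watcher. Let $H=10d$. The small constants $\eta,\zeta>0$ are fixed below.

Agent 1 has valuation $u$. The table gives $u$ and an auxiliary vector $\pi$.

| | $g_1$ | $g_l$ for $1<l<d$ | $g_d$ | tokens | $a$ | $a'$ | private items |
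|---|---|---|---|---|---|---|---|
| $u$ | $2$ | $2$ | $4H$ | $1$ | $3H$ | $1$ | $\zeta$ |
| $\pi$ | $5$ | $4$ | $8H$ | $2$ | $6H$ | $20H$ | not used |

Agent 2 values the goods according to $\pi+u$, and everything else according to $u$. Agent 3 values the goods, the tokens and $a'$ according to $\pi$, and everything else according to $u$.

Define a reference allocation $V^d$ as follows.

- Agent 1 gets $a$ and all tokens.
- Agent 2 gets the fraction $(3H+d-1)/(4H)$ of $g_d$, which has the same $u$-value.
- Each watcher gets its private item.
- Agent 3 gets the rest, which has $u$-value $H+d$.

Write $\mathbf 1_k$ for the indicator vector of type $k$. Outside their own private items, watchers $w_l$ and $w_l'$ have respective valuations
$$\eta\,(2u+\mathbf 1_{g_l}+\mathbf 1_{f_l}+100H\,\mathbf 1_a)\qquad\text{and}\qquad\eta\,(u+\mathbf 1_{g_{l-1}}+\mathbf 1_{f_l}+100H\,\mathbf 1_{a'}).$$
Their values for their own private items are set so that $w_l{\to}1$ and $w'_l{\to}3$ are indifferences of $V^d$.

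Choose $\eta$ so small that all the watchers' values are below $1$, and put $\zeta=\eta$. At the end, scale the whole matrix into $(0,1)$.

The allocation $V^d$ is envy-free, and its only indifferences are $1{\to}2$, $w_l{\to}1$ and $w_l'{\to}3$. Indeed, agent 1 has utility at least $3H>H+d$. Agents 2 and 3 have utilities at least $9H$, and value every other bundle at less than $7H$. Each watcher has utility at least $100H\eta$, and values every bundle other than its own and the one it watches at less than $7H\eta$.

**Optimal allocations.** In the Lagrangian $\langle\mu,X\rangle+X[1{\to}2]$, agent 1 has coefficients $2u$, agent 2 has $\mu_2-u$, and the others have their own values. So the Lagrangian is maximized exactly when each type goes to its *eligible* agents:

- $g_1$ goes to $\{2,3\}$, and the other goods to $\{1,2,3\}$;
- the tokens go to $\{1,3\}$;
- the markers and private items go to their holders in $V^d$.

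The allocation $V^d$ is such a maximizer and has $V^d[1{\to}2]=0$. Therefore $F$ consists of the envy-free allocations that respect eligibility and have $X[1{\to}2]=0$.

Take any $X$ that respects eligibility and has $X[1{\to}2]=0$. Put $\sigma=u\cdot(X_1-V_1^d)$. Then $u\cdot(X_2-V_2^d)=\sigma$ and $u\cdot(X_3-V^d_3)=-2\sigma$. It follows that
$$\begin{aligned}X[w_l{\to}1]/\eta&=X_{3,f_l}-X_{1,g_l}-2\sigma,\\X[w'_l{\to}3]/\eta&=X_{1,g_{l-1}}+X_{2,g_{l-1}}-X_{3,f_l}+2\sigma.\end{aligned}\tag{9}$$
Adding the two lines and using eligibility, every $X\in F$ satisfies
$$X_{1,g_1}=0,\qquad X_{1,g_l}\le X_{1,g_{l-1}}+X_{2,g_{l-1}}\quad(2\le l\le d).\tag{10}$$

**Proof that $\beta\le b_d$.** Define the *level* of $X\in F$ as the least $l$ with $X_{1,g_l}+X_{2,g_l}>0$. It exists because agent 2 holds only goods and $u\cdot X_2=u\cdot X_1>0$.

By (10), an allocation of level $l$ has $X_{1,g_l}=0<X_{2,g_l}$. Also by (10), an allocation with $X_{1,g_l}>0$ has level less than $l$.

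Let $y$ be admissible. Then $y_{1\to2}=1$, so allocations of level $l$ have height at most $1+y_{1,g_l}/2$. Only lower levels can witness the arm $(1,g_l)$. By induction on $l$, we get $y_{1,g_l}\le b_{l-1}$, and allocations of level $l$ have height at most $b_l$. Hence $\beta\le b_d$.

**Proof that $\beta\ge b_d$.** For $l<d$ and a small $\tau>0$, obtain $V^l$ from $V^d$ by two trades.

- Agent 3 gives $3\tau$ of $g_l$ to agent 2, in exchange for an amount of $g_d$ with the same $u$-value.
- Agent 1 gives $2\tau$ of $f_{l+1}$ to agent 3, in exchange for an amount of $g_{l+1}$ with the same $u$-value. This amount is at most $\tau$.

The trades respect eligibility, keep $1{\to}2$ tight, and have $\sigma=0$. By (9), the constraints $w_{l+1}{\to}1$ and $w_{l+1}'{\to}3$ become strict, and the other constraints in (9) still hold. All remaining constraints stay strict for small $\tau$. Thus $V^l\in F$.

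Every constraint except $1{\to}2$ is strict at one of $V^1,\ldots,V^d$. In particular there are no twins, so $F^\circ=F$. Define
$$y_q=\max\big(\{1\}\cup\{b_l:V^l[q]>0\}\big).$$
We check that each term in the definition of $h_y(V^l)$ is at least $b_l$.

- A constraint $c$ other than $1{\to}2$ has $y_c\ge3/2$, so its terms are at least $2$.
- For $1{\to}2$ and a type held by agent 1, the term is at least $1+b_l/2\ge b_l$.
- For $1{\to}2$ and a type held by agent 2, the type is some $g_s$ with $s\ge l$. We have $y_{1,g_s}\ge b_{s-1}$, by $V^{s-1}$ if $s\geq 2$ and trivially if $s=1$. So the term is at least $b_s\ge b_l$.

Therefore $y$ is admissible, and its largest entry is $b_d$. The exponent is $1/b_d=2^d/(2^{d+1}-1)$. ∎
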